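\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\DeclareMathOperator{\Del}{Del}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\On}{On}
\newcommand{\R}{\mathbb{R}}

\title{The Step-Size Theorem for Rhomboid Tiling Clustering:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rhomboid Tiling (RT) clustering, introduced by Zhang, Li and Xia, groups the vertices of the order-$k_1$ Delaunay complex of a point cloud into clusters indexed by the vertices of order $k_2$. Their main theorem describes how the outcome in $\R^3$ depends on the step size $k_2-k_1$. However, the theorem cannot be proved as stated: its assertion that step size $2$ leaves no vertex unclustered fails for a tetrahedron together with its centroid. We replace this assertion by a necessary and sufficient condition and prove all the others at full strength. The proof represents spheres by their power functions, takes a few lines per case, and works in every dimension. It shows that, for clouds of at least four points, the original assertion holds when $k_1\le2$ and has counterexamples for every $k_1\ge3$.
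\end{abstract}

\section{Introduction}
Hierarchical pooling lets a graph neural network pass from a graph to a new graph whose nodes are clusters of the old ones. When the nodes are points in space, the clusters can be chosen geometrically. Zhang, Li and Xia \cite{ZLX} do this with the rhomboid tiling of Edelsbrunner and Osang \cite{EO21}. A layer of their model RTPool sends features from the Delaunay complex $\Del_{k_1}(X)$ to a complex $\Del_{k_2}(X)$ of higher order.

A vertex that lies in no cluster sends nothing to the next layer, so the step size $\Delta k=k_2-k_1$ must be chosen with care. The main theoretical result of \cite{ZLX}, Theorem~2 in the arXiv numbering, addresses this choice. For $X$ in general position in $\R^3$ and $k_1<k_2\le|X|$, it makes three assertions. Case~1 says that no vertex is clustered if $\Delta k>4$. Case~2 says that every vertex is clustered if $\Delta k\in\{1,2\}$. Case~3 says that, if $\Delta k=1$, the vertex of a subset $Q$ lies in the cluster of every vertex whose subset contains $Q$. The proof builds spheres from their centers and radii, using perpendicular bisectors, comparisons of angles, and separate arguments for nested and for crossing balls. It is the only proof of which we are aware.

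We work with the equations of the spheres instead. Case~3 then takes one convex combination, and Case~2 takes the subtraction of a constant and of an affine function. The required affine function does not always exist, and in fact \emph{Case~2 is false for $\Delta k=2$}. We therefore do not prove the theorem as printed. We prove every instance of it that is true and describe exactly the instances that are false.

This paper makes three contributions:

1. We give a short, self-contained proof of Case~1, Case~3, and the part $\Delta k=1$ of Case~2, in every dimension. Only Case~1 uses general position.

2. We give a convex hull criterion for a vertex to be clustered when $\Delta k=2$, and we find all orders $k_1$ at which the original assertion can fail.

3. We derive the weight bounds of \cite[Theorem~3]{ZLX}, unchanged, by the same method.

\section{Related Work}
\paragraph{Power Functions and Rhomboid Tiling}
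Treating a sphere as a quadratic function, or equivalently as a hyperplane after lifting to a paraboloid, is classical \cite{ES86,Aur87}. Edelsbrunner and Osang use this device to show that the rhomboid tiling is dual to a hyperplane arrangement \cite{EO21,EO23}. Our viewpoint is theirs, although we do not invoke the duality theorem. Interpolation between two balls appears in de Silva's work on weak witnesses \cite{dS03}. A convex combination of two ball inequalities also appears, in coordinates, inside Subcase~3.2 of the proof in \cite{ZLX}; our simplification is to observe that it settles all of Case~3 by itself. Our arguments for Case~1 and for the part $\Delta k=1$ of Case~2 are those of \cite{ZLX} in different notation. For $\Delta k=2$ we use the minimum ratio test familiar from linear programming.

\paragraph{Voronoi Tessellations of Consecutive Orders}
Lee constructed the planar Voronoi tessellations one order at a time \cite{Lee82}. Claverol, de las Heras Parrilla, Huemer and Mart\'inez-Moraian observed that an unbounded planar cell of order $k$ may contain no edge of the tessellation of order $k+1$ \cite[Section~3]{CHHM}. This is the planar form of the phenomenon behind our counterexample. Going down in order there is no such exception: every vertex of order at least $2$ shares a rhomboid with a vertex two orders lower \cite[Theorem~5]{EO23}. We are not aware of an earlier statement of our criterion or of an earlier correction to \cite{ZLX}.

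\section{Method}
\subsection{Rhomboid Tiling}
\paragraph{High-Order Delaunay Complex}
Throughout, $X\subset\R^d$ is finite, orders are positive integers, and $\subset$ allows equality. As in \cite{ZLX}, \emph{general position} means that every hyperplane contains at most $d$ points of $X$ and every sphere at most $d+1$. The complex $\Del_k(X)$ has one vertex $v_Q$ for each $k$-element set $Q\subset X$ whose Voronoi cell
\[
\dom(Q)=\{p\in\R^d \mid \|p-x\|\le\|p-y\| \text{ for all } x\in Q,\ y\in X\setminus Q\}
\]
is non-empty. Only its vertices matter here.

\paragraph{Rhomboids}
For $Q\subset X$ put $y_Q=(\sum_{x\in Q}x,\,-|Q|)\in\R^{d+1}$. Given a sphere $S$, write $\In_X(S)$ for the set of points of $X$ strictly inside it, and $\On_X(S)=X\cap S$. The rhomboid tiling consists of the polytopes
\[
\rho_X(S)=\conv\{y_Q \mid \In_X(S)\subset Q\subset\In_X(S)\cup\On_X(S)\}.
\]

\paragraph{Power Functions}
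A \emph{power function} is a function $f(x)=\|x\|^2+\ell(x)$ with $\ell$ affine. This class is closed under convex combinations and under the addition of affine functions. Completing the square gives $f(x)=\|x-p\|^2-r$ with $r\in\R$. If $r>0$, we call $f$ the power function of the sphere with center $p$ and radius $\sqrt r$. We say that $f$ \emph{fits} a set $Q\subset X$ if
\[
f\le0 \text{ on } Q \qquad\text{and}\qquad f\ge0 \text{ on } X\setminus Q.
\]
For non-empty $Q$, we have $p\in\dom(Q)$ exactly when $\|x-p\|^2-r$ fits $Q$ for some $r$. Thus $v_Q$ is a vertex if and only if some power function fits $Q$.

\subsection{Rhomboid Tiling Clustering (RT clustering)}
Fix $k_1<k_2\le|X|$ and put $\Delta k=k_2-k_1$. The \emph{cluster} $C_{Q'}$ of a vertex $v_{Q'}\in\Del_{k_2}(X)$ consists of the vertices $v_Q\in\Del_{k_1}(X)$ for which $y_Q$ and $y_{Q'}$ lie in a common rhomboid. The first theorem translates this definition into power functions. It is a form of \cite[Theorem~1]{ZLX}, and we prove it from the definitions. All proofs are in Appendix~\ref{app:proofs}.

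\begin{restatable}{theorem}{ThmBasic}\label{thm:basic}
For a vertex $v_Q$ and a sphere $S$, we have $y_Q\in\rho_X(S)$ if and only if the power function of $S$ fits $Q$. Consequently, sets $Q,Q'\subset X$ of sizes $k_1,k_2$ define vertices with $v_Q\in C_{Q'}$ if and only if one power function fits both.
\end{restatable}

The main theorem needs one more definition. A point $a\in X\setminus Q$ \emph{blocks} $Q$ if
\[
a\in\conv(Q\cup\{b\})\qquad\text{for every } b\in X\setminus Q.
\]
In this situation, a convex set that contains $Q$ cannot take in any further point of $X$ without taking in $a$. We call $Q$ \emph{blocked} if some point blocks it.

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
Let $X\subset\R^d$ be finite, $k_1<k_2\le|X|$, and $v_Q\in\Del_{k_1}(X)$.

\textbf{Case 1:} If $\Delta k>d+1$ and $X$ is in general position, then $v_Q$ lies in no cluster.

\textbf{Case 2:} If $\Delta k=1$, then $v_Q$ lies in some cluster. If $\Delta k=2$, then $v_Q$ lies in some cluster if and only if $Q$ is not blocked.

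\textbf{Case 3:} If $\Delta k=1$, then $v_Q\in C_{Q'}$ for every $v_{Q'}\in\Del_{k_2}(X)$ with $Q\subset Q'$.
\end{restatable}

For $X$ in general position in $\R^3$, this differs from \cite[Theorem~2]{ZLX} only in the words ``if and only if $Q$ is not blocked''. The next theorem shows when these words are needed.

\begin{restatable}{theorem}{ThmSharp}\label{thm:sharp}
Let $n\ge4$, $1\le k_1\le n-2$, and $\Delta k=2$. Consider $n$-point sets $X$ in general position in $\R^3$.
\begin{enumerate}
\item If $k_1\le2$, or if $X$ is in convex position, then every vertex of $\Del_{k_1}(X)$ lies in some cluster.
\item If $k_1\ge3$, then for some $X$ there is a vertex $v_Q\in\Del_{k_1}(X)$ with $Q$ blocked. This vertex lies in no cluster.
\end{enumerate}
\end{restatable}

\textbf{Note:} The proof of Theorem~\ref{thm:main} shows that the vertex of a blocked set is unclustered for every $\Delta k\ge2$. Our examples therefore also confirm the failures at step sizes $3$ and $4$, which \cite{ZLX} reports from data.

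For RTPool with $\Delta k=2$, the first layer goes from order $1$ to order $3$ and clusters every vertex. The second layer goes from order $3$ to order $5$ and may not. The settings listed in \cite{ZLX} for its seven main benchmarks use $\Delta k=2$ only with a single layer, so the guarantee survives for them.

\paragraph{Weight for RT clustering}
The weight $N(Q,Q')$ is the number of rhomboids $\rho_X(S)$ with $|\On_X(S)|=d+1$ that contain both $y_Q$ and $y_{Q'}$. The following bounds are those of \cite[Theorem~3]{ZLX}. They need no correction.

\begin{restatable}{theorem}{ThmWeight}\label{thm:weight}
Let $X$ be in general position in $\R^3$, and let $v_{Q_1},v_{Q_2}\in C_{Q'}$.
\begin{enumerate}
\item If $\Delta k\in\{3,4\}$, then $Q_1\subset Q'$ and $N(Q_1,Q')\le5-\Delta k$.
\item If $Q_1\not\subset Q'$, then $N(Q_1,Q')\le3-\Delta k$.
\item If $Q_1\cap Q'\subsetneq Q_2\cap Q'$, then $N(Q_1,Q')\le N(Q_2,Q')$.
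\end{enumerate}
\end{restatable}

\section{Conclusion}
Membership in an RT cluster is a system of linear inequalities on a power function. This gives a short proof of the valid parts of the step-size theorem in every dimension. It also identifies the only obstruction at step size $2$: a point outside $Q$ that lies in the convex hull of every one-point extension of $Q$.

\appendix
\section{Proofs of Theorems}\label{app:proofs}

\ThmBasic*
\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Let $f$ be the power function of $S$. By definition, $\rho_X(S)$ is the convex hull of the points $y_R$ such that $f$ fits $R$, which gives one direction. For the other, write $f[R]=\sum_{x\in R}f(x)$, and note that $f$ fits $R$ exactly when $R$ minimizes $f[\cdot]$ over all subsets of $X$. Let $g$ be a power function that fits $Q$, and suppose that $y_Q=\sum_R\lambda_Ry_R$ is a convex combination over sets fitted by $f$. Since $f-g$ is affine, $f[R]-g[R]$ is a linear function of $y_R$. Hence
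\[
f[Q]-\sum_R\lambda_Rf[R]=g[Q]-\sum_R\lambda_Rg[R]\le0.
\]
So $Q$ also minimizes $f[\cdot]$, and $f$ fits $Q$.

The second statement follows, because a power function that fits $Q'$ is non-positive at $k_2\ge2$ points and is therefore the power function of a sphere.
\end{proof}

\ThmMain*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:basic}, the question in each case is whether one power function fits both $Q$ and a set $Q'$ of size $k_2$.
\begin{itemize}
\item \textbf{Case 1.} Such a function vanishes on $Q'\setminus Q$. This puts at least $\Delta k>d+1$ points of $X$ on a sphere, contrary to general position.

\item \textbf{Case 2.} Let $f$ fit $Q$. After subtracting the constant $\min_{X\setminus Q}f\ge0$, we may assume that $f(a)=0$ for some $a\in X\setminus Q$. Then $f$ also fits $Q\cup\{a\}$, which settles $\Delta k=1$.

Suppose that $Q$ is not blocked. Then $a\notin\conv(Q\cup\{b\})$ for some $b\in X\setminus Q$. Separating $a$ from this polytope gives an affine function $\ell$ with $\ell(a)=0$ and $\ell>0$ on $Q\cup\{b\}$. Let
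\[
t=\min\{f(x)/\ell(x) \mid x\in X\setminus Q,\ \ell(x)>0\}\ \ge\ 0.
\]
The minimum exists because $b$ qualifies, and it is attained at some $c\ne a$. Then $f-t\ell$ fits $Q$ and vanishes at $a$ and $c$, so it also fits $Q\cup\{a,c\}$.

Conversely, suppose that a point $a$ blocks $Q$ and that some $f$ fits both $Q$ and $Q'$, where $|Q'|\ge|Q|+2$. Choose $b\in Q'\setminus Q$ with $b\ne a$. Then $f\le0$ on $Q\cup\{b\}$, and $a$ is a convex combination of these points without being one of them. Since $f$ is strictly convex, $f(a)<0$. This is impossible, as $f$ fits $Q$ and $a\notin Q$.

\item \textbf{Case 3.} Write $Q'=Q\cup\{a\}$, and let $f$ fit $Q$ and $g$ fit $Q'$. Since $f(a)\ge0\ge g(a)$, some convex combination $h$ of $f$ and $g$ vanishes at $a$. Like $f$ and $g$, the function $h$ is non-positive on $Q$ and non-negative on $X\setminus Q'$, so it fits both $Q$ and $Q'$.\qedhere
\end{itemize}
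\end{proof}

\ThmSharp*
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (1), suppose that $a$ blocks a set $Q$ of size $k_1$, and choose $b\in X\setminus Q$ with $b\ne a$. Since $a\in\conv(Q\cup\{b\})$, the set $X$ is not in convex position, and the $k_1+2$ points of $Q\cup\{a,b\}$ are affinely dependent. By general position and $n\ge4$, any four or fewer points of $X$ are affinely independent, so $k_1\ge3$. Theorem~\ref{thm:main} now gives (1).

For (2), begin with $n=5$ and $k_1=3$. Let $X$ consist of
\begin{equation}\label{eq:five}
q_1=(4,0,0),\quad q_2=(0,4,0),\quad q_3=(0,0,4),\quad b=(0,0,0),\quad a=(1,1,1),
\end{equation}
and let $Q=\{q_1,q_2,q_3\}$. The point $a$ is the centroid of the tetrahedron $q_1q_2q_3b$. It lies on no face plane and strictly inside the circumsphere, so $X$ is in general position. The squared distance from $p=(7,7,7)$ is $107$ for each $q_i$, $108$ for $a$, and $147$ for $b$. Thus $f_0(x)=\|x-p\|^2-107.5$ fits $Q$, and $v_Q$ is a vertex. Finally, $a$ blocks $Q$, because $a\in\conv(Q\cup\{b\})$.

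For general $k_1$ and $n$, add to both $Q$ and $X$ a further $k_1-3$ points from the open ball $\{f_0<0\}$. Then add to $X$ a further $n-k_1-2$ points $b'$, so close to $b$ that $f_0(b')>0$ and $a\in\conv\{q_1,q_2,q_3,b'\}$. Choose each new point off the finitely many planes and spheres determined by the earlier ones. Then $X$ is still in general position, $f_0$ still fits $Q$, and $a$ still blocks $Q$. By Theorem~\ref{thm:main}, $v_Q$ lies in no cluster.
\end{proof}

\ThmWeight*
\begin{proof}[Proof of Theorem~\ref{thm:weight}]
We follow the count in \cite{ZLX}, with an interval of power functions in place of the face structure of the tiling. A power function that fits $Q_1$ and $Q'$ vanishes on their symmetric difference $D$. Hence
\[
s:=|D|=\Delta k+2\,|Q_1\setminus Q'|\le4,
\qquad\text{and so}\qquad |Q_1\setminus Q'|\le1.
\]
We claim that $N(Q_1,Q')\le5-s$ when $s\ge3$. By Theorem~\ref{thm:basic}, it suffices to count the power functions that fit both sets and have four zeros in $X$. We may assume $|X|\ge4$, so that $D$ is affinely independent. If $s=4$, only one power function vanishes on $D$. If $s=3$, those that vanish on $D$ form a line $\{f+t\ell \mid t\in\R\}$, where $\ell$ is an affine function whose zero set is the plane through $D$. Each $x\in X\setminus D$ has $\ell(x)\ne0$, so its sign condition confines $t$ to a closed half-line, and $x$ is a zero only at the end of that half-line. The admissible values of $t$ therefore form an interval, and a fourth zero occurs only at one of its at most two endpoints. This proves the claim.

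If $\Delta k\ge3$, then $Q_1\subset Q'$ and $s=\Delta k$, which gives (1). If $Q_1\not\subset Q'$, then $s=\Delta k+2\ge3$, which gives (2). In (3) we have $|Q_2\setminus Q'|<|Q_1\setminus Q'|\le1$, so $Q_1\cap Q'\subset Q_2\subset Q'$. Every power function that fits $Q_1$ and $Q'$ then fits $Q_2$. Hence every rhomboid counted by $N(Q_1,Q')$ is counted by $N(Q_2,Q')$.
\end{proof}

\section{Illustrative Example}
The five points \eqref{eq:five} refute the original Case~2 in a way that can be seen directly. Take $k_1=3$ and $k_2=5$, so that the only cluster is $C_X$. For $v_Q$ to lie in it, some sphere must pass through $a$ and $b$ and have $q_1,q_2,q_3$ inside or on it. Its closed ball would contain the tetrahedron $q_1q_2q_3b$, so the centroid $a$ would be strictly inside. No such sphere exists.

The same points locate the gap in Subcase~2.2 of the proof in \cite{ZLX}. That argument first grows a sphere about a center $O$ until it meets a point outside $Q$. For $O=(7,7,7)$, this point is $a$ and the radius is $6\sqrt3$. It then moves the center along the line through $O$ and $a$, keeping $a$ on the sphere, until the sphere also passes through $b$. The argument assumes that the new ball contains the old one. Here the new center is $(\frac12,\frac12,\frac12)$, on the other side of $a$ from $O$. The new ball has radius $\sqrt3/2$ and contains no point of $Q$.

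\end{document}
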